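# Multiplicative Weights Update in Every Zero-Sum Game: The Speed of Convergence to the Boundary

Claude

*Autonomous unpublished manuscript*

Bailey and Piliouras proved that Multiplicative Weights Update (MWU) converges to the boundary in almost every two-player zero-sum game when the step size is small enough. We remove both restrictions and give a sharp quantitative form of the conclusion. In every zero-sum polymatrix game, for every constant step size and every non-equilibrium initial condition, MWU spends only $O(\log^2(1/\delta))$ rounds in total at distance at least $\delta$ from the boundary. Matching Pennies attains this bound. We also obtain the following.

- **Rates:** Whenever there is a fully mixed equilibrium, the K-L divergence from it and the total regret are $\Omega(\sqrt t)$.
- **Non-essential strategies:** If the equilibrium is unique, strategies outside its support vanish exponentially for every step size. Without uniqueness, a strategy used by no equilibrium can survive for every step size.
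- **Dynamics:** Convergence to the boundary and the regret lower bound extend to Follow-the-Regularized-Leader with separable regularizers. Gradient Descent has only finitely many fully mixed iterates.

## 1 INTRODUCTION

In a zero-sum game, the time average of MWU approximates an equilibrium, but the strategies actually played need not. The basic result about those strategies is Theorem 3.3 of Bailey and Piliouras [2], which has two parts. If the game has a fully mixed equilibrium, every non-equilibrium trajectory converges to the boundary. If the game has a unique equilibrium that is not fully mixed, and the step size is below a threshold depending on the game, trajectories converge to the face spanned by the equilibrium's support.

This leaves three questions. Are genericity and a small step size needed for convergence to the boundary? Are they needed for convergence to the face? How quickly is the boundary approached?

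The last question is the hardest. The one-step increase of the K-L divergence is small near every fixed point of the dynamics, and every pure profile is a fixed point. A one-step bound therefore becomes useless in the region where the trajectory ends up. Earlier rates were obtained in particular games by following the rotation of the trajectory. A general game offers no such rotation to follow.

### 1.1 Results

We replace rotation by a property of all zero-sum games. Moving a fixed distance forces a fixed increase of an energy function, however slowly the movement happens and however close to the boundary it takes place (Theorem 3.2).

This yields the main result, Theorem 3.3, which holds for every game and every learning rate $\eta$. For $\eta\le1$ and $\delta\le 1/2$, it bounds the number of rounds in which all probabilities are at least $\delta$ by
$$C\,\eta^{-2}\ln^2(1/\delta).$$
The dependence on both $\eta$ and $\delta$ is optimal (Proposition 3.5).

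We then bound the distance to the boundary at every large time $t$ (Theorem 3.4). In the two classes of games treated in [2], it is $e^{-\Omega(\sqrt t)}$ and $e^{-\Omega(t)}$ respectively, and both exponents are optimal. In all remaining games it is at most $e^{-\Omega(t^{1/3})}$. We do not know whether this last exponent is optimal.

For convergence to the face, the small step size is unnecessary (Theorem 3.6), while uniqueness cannot be dropped (Proposition 3.7). Section 4 treats other regularizers.

### 1.2 Related Work

**Convergence to the boundary.** Cheung [6] also proved convergence to the boundary in network games with a fully mixed equilibrium. He deduced a lower bound on cumulative regret that does not grow with time. The volume arguments of Cheung and Piliouras [7, 8] need no interior equilibrium. They show that, for small step sizes, a dense set of initial conditions comes near the boundary. Our Lemma 3.1 uses an equilibrium of the negated game as a Lyapunov function. This idea comes from the study of single-population replicator dynamics and Volterra operators [1, 9].

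**Square-root growth.** The closest quantitative result is Lemma 4.3 of Chen and Peng [5]. It gives K-L divergence $\Omega(\eta\sqrt t)$ in Matching Pennies from a specified initial condition, for $16/\sqrt t\le\eta\le3$. For Gradient Descent in $2\times2$ games with a unique, fully mixed equilibrium, Bailey and Piliouras [3] proved that only finitely many iterates are fully mixed and that regret is $O(\sqrt t)$. They gave a matching lower bound on one trajectory. Our counting argument follows their comparison of the energy gained in a phase with the length of that phase. Lazarsfeld et al. [11] extended the upper bound to symmetric play in generalized Rock-Paper-Scissors with large step sizes.

**Time averages and continuous time.** For two players, convergence of the time average at a constant step size also follows from the theory of generalised weakened fictitious play [12]. We include a short proof for polymatrix games because we use this fact. In continuous time, non-essential strategies vanish in every two-player zero-sum game [13]. Proposition 3.7 shows that this fails in discrete time, no matter how small the step.

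## 2 DEFINITIONS

### 2.1 Zero-Sum Polymatrix Games

Players $k=1,\dots,N$ have disjoint finite strategy sets $\mathcal S_k$ with union $\mathcal S$. The mixed profiles form a product of simplices $\mathcal X\subset\mathbb R^{\mathcal S}$. Throughout, a *game* is a polymatrix game in which every pair of players plays a constant-sum game. After subtracting constants, the vector of payoffs to pure strategies at $x$ is $Jx$, where $J^\top=-J$. For two players with payoff matrix $A$,
$$J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.$$

The *advantage* of $i\in\mathcal S_k$ is $g_i(x)=(Jx)_i-\sum_{j\in\mathcal S_k}x_j(Jx)_j$. Skew-symmetry gives
$$\langle u,g(x)\rangle=\langle u,Jx\rangle=-\langle x,g(u)\rangle\qquad(u,x\in\mathcal X).\tag{1}$$
We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{osc}(v)=\max_k\max_{i,j\in\mathcal S_k}(v_i-v_j)$.

### 2.2 Equilibria and Equalizers

A profile $x$ is a Nash equilibrium iff $g(x)\le0$. It is an *equalizer* if $g(x)=0$, or equivalently $\operatorname{osc}(Jx)=0$. The equalizers form a compact convex set $\mathcal E$, possibly empty. A fully mixed profile is an equilibrium iff it is an equalizer. A strategy is *essential* if some equilibrium plays it with positive probability.

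Consider the linear program that minimizes $\sum_kw_k$ subject to $x\in\mathcal X$ and $(Jx)_i\le w_k$ for $i\in\mathcal S_k$. Its optimal profiles are the equilibria [4]. By skew-symmetry, so are the optimal vectors of multipliers for these inequalities. The Goldman–Tucker theorem [10] provides an optimal primal-dual pair in which every inequality is slack or has a positive multiplier. Hence
$$\text{every non-essential }i\text{ has }g_i(x^*)<0\text{ at some equilibrium }x^*.\tag{2}$$

### 2.3 MWU, Energy and Regret

MWU with learning rate $\eta>0$ is
$$x_i^{t+1}=\frac{x_i^te^{\eta g_i(x^t)}}{\sum_{j\in\mathcal S_k}x_j^te^{\eta g_j(x^t)}}\qquad(i\in\mathcal S_k).\tag{MWU}$$
The step size of [2] is $\epsilon=e^\eta-1$. The boundary is invariant, so we take $x^0$ fully mixed. Put
$$L_t=\max_i\ln(1/x_i^t).$$
The distance from $x^t$ to the boundary is $e^{-L_t}$ up to a constant factor.

Define the one-step *gain* and the *energy* by
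$$\Delta(x)=\sum_k\ln\sum_{i\in\mathcal S_k}x_ie^{\eta g_i(x)},\qquad G_t=\sum_{s<t}\Delta(x^s).$$
We have $\sum_{i\in\mathcal S_k}x_ig_i(x)=0$ and $e^z\ge1+z+\frac12\max(z,0)^2$. Therefore
$$e^{\Delta(x)}\ge1+\frac{\eta^2}{2}\sum_ix_i\max(g_i(x),0)^2.\tag{3}$$
Thus $G_t$ is nondecreasing, and $\Delta(x)=0$ iff $g(x)$ vanishes on the support of $x$.

The K-L divergence is $D(u\|x)=\sum_iu_i\ln(u_i/x_i)$. Pinsker's inequality gives $\|u-x\|^2\le2D(u\|x)$. Substituting (MWU) and using (1), we obtain for all $u\in\mathcal X$ and $a\le b$
$$D(u\|x^b)-D(u\|x^a)=G_b-G_a+\eta\sum_{s=a}^{b-1}\langle x^s,g(u)\rangle.\tag{4}$$

Let $Z^t=\sum_{s<t}x^s$. The players' payoffs sum to zero, so the sum of their regrets is $R_t=\sum_k\max_{i\in\mathcal S_k}(JZ^t)_i$. Iterating (MWU) gives
$$x_i^t\propto x_i^0e^{\eta(JZ^t)_i},\qquad G_t=\sum_k\ln\sum_{i\in\mathcal S_k}x_i^0e^{\eta(JZ^t)_i},\qquad G_t\le\eta R_t\le G_t+NL_0.\tag{5}$$

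## 3 CONVERGENCE TO THE BOUNDARY IN EVERY GAME

We first record that high energy forces the trajectory close to the boundary, and that equalizers repel it.

**Lemma 3.1.** *In every game, $G_t\le NL_t$. Every equalizer $u$ satisfies $D(u\|x^t)=D(u\|x^0)+G_t$.*

*Proof.* Let $u$ be an equilibrium of the game $-J$, so that $g(u)\ge0$. By (4), $G_t\le D(u\|x^t)\le NL_t$. The second claim is (4) with $g(u)=0$. □

The next theorem is the key step. It does not follow from Pinsker's inequality, which charges only about $1/n$ for covering a fixed distance in $n$ small steps.

**Theorem 3.2.** *For every game and $\rho>0$ there is $c>0$ such that, for every $\eta>0$, every trajectory of (MWU) and all $a<b$,*
$$\|x^b-x^a\|\ge\rho\quad\Longrightarrow\quad(1+1/\eta)(G_b-G_a)\ge c.$$

*Proof.* Suppose not. Then there is a sequence of learning rates, trajectories and rounds $a<b$ with $\|x^b-x^a\|\ge\rho$ and $(1+1/\eta)(G_b-G_a)\to0$. Pass to a subsequence along which $x^a$ tends to some $u\in\mathcal X$.

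Let $I=\{i:g_i(u)>0\}$. Choose $\gamma>0$ and $0<r<\rho/2$ so that $g_i(x)\ge\gamma$ whenever $i\in I$ and $\|x-u\|<r$. Far enough along the sequence, $x^a$ lies in this ball, $x^b$ does not, and $G_b-G_a\le1$. Replace $b$ by the first round after $a$ that is outside the ball. This does not increase $G_b-G_a$.

For $a\le s<b$ we have $\Delta(x^s)\le1$, so (3) gives
$$\frac{\eta^2\gamma^2}{2}\sum_{i\in I}x_i^s\le e^{\Delta(x^s)}-1\le2\Delta(x^s).$$
Only coordinates in $I$ contribute positively to $\langle x^s,g(u)\rangle$. Hence
$$\eta\langle x^s,g(u)\rangle\le\frac{4\|g(u)\|}{\eta\gamma^2}\,\Delta(x^s).$$
Substituting in (4),
$$\frac{r^2}{2}\le D(u\|x^b)\le D(u\|x^a)+\Big(1+\frac{4\|g(u)\|}{\eta\gamma^2}\Big)(G_b-G_a).$$
The function $D(u\|\cdot)$ is continuous at $u$, even when $u$ is on the boundary. So the right side tends to zero, a contradiction. □

Given $\rho>0$, set $t_0=0$ and let $t_{n+1}$ be the first $t>t_n$ with $\|x^t-x^{t_n}\|\ge\rho$. We call the intervals $[t_n,t_{n+1})$ the *$\rho$-blocks*. If there is no such $t$, the last block is infinite. By Theorem 3.2,
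$$\text{at most }1+(1+1/\eta)G_t/c\text{ blocks meet }[0,t].\tag{6}$$

We can now prove the main theorem.

**Theorem 3.3.** *For every game and every fully mixed non-equilibrium $x^0$, there is a constant $C$ such that for all $\eta>0$ and $L>0$,*
$$\#\Big\{t\ge0:\ \min_ix_i^t\ge e^{-L}\Big\}\le C\Big(1+\frac1\eta\Big)L\Big(1+\frac L\eta\Big).$$
*In particular, $x^t$ converges to the boundary for every $\eta>0$. The constant depends only on the game and on a number $d>0$ such that $D(u\|x^0)\ge d$ for all $u\in\mathcal E$.*

*Proof.* Such a $d$ exists by Pinsker's inequality, since $\mathcal E$ is compact and $x^0\notin\mathcal E$. By Lemma 3.1, for every $\eta$ the trajectory stays in
$$K=\{x\in\mathcal X:\ D(u\|x)\ge d\text{ for all }u\in\mathcal E\}.$$
Each $D(u\|\cdot)$ is continuous as a map into $[0,\infty]$, so $K$ is compact. It contains no equalizer. Hence there is $\gamma>0$ with $\operatorname{osc}(Jx)\ge2\gamma$ on $K$. Choose $\rho>0$ so that $\|x-y\|<\rho$ implies $\operatorname{osc}(J(x-y))\le\gamma$.

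We must count the rounds with $L_t\le L$. Such a round has $G_t\le NL$ by Lemma 3.1. By (6), it belongs to one of the first $1+(1+1/\eta)NL/c$ of the $\rho$-blocks.

Fix a block. At its first round, some player has strategies $i,j$ with $(Jx)_i-(Jx)_j\ge2\gamma$. This difference stays at least $\gamma$ throughout the block, so $\ln(x_i^t/x_j^t)$ grows there by at least $\eta\gamma$ per round. When $L_t\le L$, this logarithm lies in $[-L,L]$. The block therefore contains at most $1+2L/(\eta\gamma)$ of the counted rounds.

The count is thus at most
$$\Big(1+\Big(1+\frac1\eta\Big)\frac{NL}{c}\Big)\Big(1+\frac{2L}{\eta\gamma}\Big).$$
Some player has at least two strategies, so the count is zero when $L<\ln2$. For $L\ge\ln2$, this product gives the stated bound. □

### 3.1 Rates at Every Round

Theorem 3.3 counts rounds without locating them, and $L_t$ need not be monotone. The next theorem bounds each $L_t$.

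**Theorem 3.4.** *Let $x^0$ be fully mixed and not an equilibrium, and let $\eta>0$.*

*(a) If the game has a fully mixed equilibrium $x^*$, then for all sufficiently large $t$,*
$$\min\{L_t,\ D(x^*\|x^t),\ \eta R_t\}\ge c\,\eta\sqrt{\frac{t}{1+\eta}},$$
*where $c>0$ depends only on the game.*

*(b) If the game has no equalizer, then $L_t\ge c\eta t-L_0$, where $c>0$ depends only on the game. This includes every game whose equilibrium is unique and not fully mixed.*

*(c) In every game, $L_t\ge ct^{1/3}$ for all $t$, where $c>0$ depends on the game, $\eta$ and $x^0$.*

*Proof.* (a) Let $m=\min_ix_i^*$. By Lemma 3.1, for $s\le t$,
$$mL_s\le D(x^*\|x^s)+N\ln|\mathcal S|\le G_t+C_0,$$
where $C_0$ does not depend on $s$ or $t$. Theorem 3.3 therefore implies $G_t\to\infty$.

Choose $\tau$ with $G_\tau\ge1$. By Lemma 3.1, Theorem 3.3 applies to the trajectory started at $x^\tau$ with $d=1$, so its constant $C$ depends only on the game. With $L=(G_t+C_0)/m$, it counts all the rounds $\tau,\dots,t$. For large $t$ we have $L\ge\eta$, and so
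$$t-\tau\le\frac{2C(1+\eta)}{\eta^2m^2}(G_t+C_0)^2.$$
This gives the claimed lower bound for $G_t$. Each of the three quantities is at least $G_t/N$, by Lemma 3.1 and (5).

(b) By compactness, $\operatorname{osc}(Jx)\ge c>0$ on $\mathcal X$. Applying this to $Z^t/t$ and using (5) gives $L_t\ge\operatorname{osc}(\ln x^t)\ge c\eta t-L_0$. Every equalizer is an equilibrium, and by (2) a unique equilibrium that is not fully mixed is not an equalizer.

Part (c) is proved in Appendix A. □

Part (a) implies that, in a game with a fully mixed equilibrium, no constant learning rate achieves total regret $o(\sqrt t)$ from any fully mixed non-equilibrium start. The order in (b) is optimal because $L_t$ changes by $O(\eta)$ per round. The next result shows that Theorems 3.3 and 3.4(a) are optimal too, including their dependence on $\eta$ for $\eta\le1$.

**Proposition 3.5.** *In Matching Pennies with payoffs $\pm1$, every fully mixed non-equilibrium trajectory satisfies $L_t\le16\eta\sqrt t+O(1)$. Hence at least $(1-o(1))L^2/(256\eta^2)$ rounds have $L_t\le L$, as $L\to\infty$.*

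*Proof.* Write the two strategies as proportional to $(e^a,e^{-a})$ and $(e^b,e^{-b})$. Then
$$a_{t+1}=a_t+\eta\tanh b_t,\qquad b_{t+1}=b_t-\eta\tanh a_t.$$
The divergence from the equilibrium is $D_t=\ln\cosh a_t+\ln\cosh b_t\le|a_t|+|b_t|$. By convexity,
$$\begin{aligned}D_{t+1}-D_t&\le\eta(\tanh a_{t+1}\tanh b_t-\tanh b_{t+1}\tanh a_t)\\&\le\eta|\tanh a_{t+1}-\tanh a_t|+\eta|\tanh b_{t+1}-\tanh b_t|.\end{aligned}$$

Fix $s$ and let $n=\lceil D_s/(2\eta)\rceil$. By symmetry, assume $|b_s|\ge D_s/2$. Then $b$ keeps its sign in rounds $s,\dots,s+n-1$. On $[s,s+n]$, the sequence $a$ is therefore monotone, and $b$ has at most two monotone pieces. So $D_{s+n}\le D_s+6\eta$, which gives $D_{s+n}^2\le D_s^2+60\eta^2n$.

Concatenating such windows yields $D_t\le D_0+8\eta\sqrt t+6\eta$. Finally, $L_t\le2D_t+3\ln2$. □

### 3.2 Non-Essential Strategies

We turn to the second conclusion of [2, Theorem 3.3] and first remove its restriction on the step size.

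**Theorem 3.6.** *For every game, every $\eta>0$ and every fully mixed $x^0$, all limit points of $Z^t/t$ are equilibria. In particular, the average probability of each non-essential strategy tends to zero. If the equilibrium $x^*$ is unique, then*
$$\lim_{t\to\infty}\frac1t\ln x_i^t=\eta g_i(x^*),$$
*and this limit is negative exactly when $i$ is non-essential.*

*Proof.* The update is a continuous map of $\mathcal X$. Suppose $\Delta(x)>0$. Then $x$ is a fully mixed non-equilibrium profile of the game restricted to its support. By Theorem 3.3, its orbit converges to the boundary of that face, so $x$ is not a limit point of its own orbit.

Every weak limit of the empirical measures of $(x^t)$ is invariant. By the Poincaré recurrence theorem, an invariant probability measure is concentrated on points that are limit points of their own orbits. Thus $\Delta$ has integral zero under every such limit, and $G_t/t\to0$.

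By (5), $R_t/t\to0$. The continuous function $\sum_k\max_{i\in\mathcal S_k}(Jx)_i$ vanishes exactly at equilibria, and its value at $Z^t/t$ is $R_t/t$. This proves the first claim.

If $x^*$ is unique, then $Z^t/t\to x^*$. For $i\in\mathcal S_k$, (5) gives
$$\frac1t\ln x_i^t\to\eta\Big((Jx^*)_i-\max_{j\in\mathcal S_k}(Jx^*)_j\Big)=\eta g_i(x^*).$$
This is zero on the support of $x^*$, and it is negative elsewhere by (2). □

Without uniqueness, convergence on average cannot be upgraded to convergence.

**Proposition 3.7.** *In the two-player zero-sum game where the row player maximizes the payoff*
$$A=\begin{pmatrix}1&-1&0\\-1&1&0\\2&2&-2\end{pmatrix},$$
*the third row is non-essential. Write $x$ and $y$ for the row and column strategies. For every $\eta>0$ and every fully mixed initial condition with $x_1^0\ne x_2^0$ or $y_1^0\ne y_2^0$, we have $\limsup_tx_3^t>0$.*

The proof is in Appendix B.

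## 4 EXTENSIONS

Let $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is continuous and strictly convex on $[0,1]$ and differentiable on $(0,1)$. Follow-the-Regularized-Leader with initial scores $p^0$ is
$$p^t=p^0+JZ^t,\qquad x^t=\operatorname*{argmax}_{x\in\mathcal X}\{\langle p^t,x\rangle-h(x)\}.\tag{FTRL}$$
Learning rates are absorbed into the $h_i$, so players may use different rates and different regularizers. Quadratic $h_i$ give Gradient Descent.

For games with a fully mixed equilibrium, [2, Theorem 4.2] shows that FTRL comes arbitrarily close to the boundary infinitely often. The discussion following that theorem leaves convergence open for Gradient Descent, and [3] settles the $2\times2$ case. Our method covers all games.

**Theorem 4.1.** *Consider (FTRL) in any game, and suppose $x^0$ is not an equalizer. There is $C$ such that $\#\{t:\operatorname{osc}(p^t)\le L\}\le C(1+L)^2$ for all $L\ge0$. Consequently:*

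*(a) $x^t$ converges to the boundary.*

*(b) If the derivatives $h_i'$ are bounded, as for Gradient Descent, only finitely many iterates are fully mixed.*

*(c) If the game has a fully mixed equilibrium, then $R_t=\Omega(\sqrt t)$.*

Inequality (3) is specific to the entropy, so the analogue of Theorem 3.2 needs a different argument. It appears in Appendix C.

## 5 CONCLUSIONS

Convergence of MWU to the boundary requires neither a generic game nor a small step size. Up to a constant factor, no non-equilibrium trajectory in any zero-sum game spends more time away from the boundary than those of Matching Pennies. Convergence to the face of essential strategies is more fragile, and already fails in a $3\times3$ game.

Two questions remain. In games that have equalizers but no fully mixed one, can the exponent $1/3$ in Theorem 3.4(c) be raised to $1/2$? Our constants come from compactness. How do they depend on the size and conditioning of the game?

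## A PROOF OF THEOREM 3.4(c)

Here $C$ denotes constants that depend on the game, $\eta$ and $x^0$. By part (b) and $L_t\ge\ln2$, we may assume $\mathcal E\ne\emptyset$. Fix $T\ge2$ and put $L=L_T$. We show that $T\le CL^3$. By Lemma 3.1, $G_t\le NL$ for all $t\le T$.

**Normalizing the scores.** Since $\mathcal E$ is convex, it has an element $u$ whose support $B$ contains the support of every equalizer. Let $U=\mathcal S\setminus B$. Let $u^{(k)}$ agree with $u$ on $\mathcal S_k$ and vanish elsewhere. Define
$$\Pi z=z-\sum_k\Big(\sum_{i\in\mathcal S_k}z_i\Big)u^{(k)},\qquad M=\eta\,\Pi^\top J\Pi,\qquad p^t=MZ^t.$$
Then $M$ is skew-symmetric and $Mu^{(k)}=0$, so $\langle u^{(k)},p^t\rangle=0$.

For $x\in\mathcal X$ we have $\Pi x=x-u$. Also $\operatorname{osc}(Ju)=0$, and $\Pi^\top$ only subtracts a constant from each player's coordinates. Hence $\operatorname{osc}(Mx-\eta Jx)=0$. By (5), there are numbers $\Lambda_k^t$ with
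$$p_i^t=\Lambda_k^t+\ln x_i^t-\ln x_i^0\qquad(i\in\mathcal S_k).\tag{7}$$
Pairing with $u^{(k)}$ gives $\Lambda_k^t=\langle u^{(k)},\ln x^0-\ln x^t\rangle\ge-L_0$. Lemma 3.1 then gives $\sum_k\Lambda_k^t=G_t$, so $|\Lambda_k^t|\le G_t+NL_0$. Since $p^0=0$ and $G_t\ge G_1>0$ for $t\ge1$, we obtain
$$p_i^t\le CG_t\ \ (i\in\mathcal S),\qquad|p_i^t|\le CG_t\ \ (i\in B),\qquad\|p^T\|\le CL.\tag{8}$$
The second bound follows from the first and $\langle u,p^t\rangle=0$. Pairing (7) with $x^t$ gives
$$\langle x^t,p^t\rangle=G_t+D(x^t\|x^0)\ge G_t.\tag{9}$$
We will bound the sum of the left side over $t<T$.

**Strategies in $U$ are rarely played.** Suppose $z\ge0$ and $Mz=0$. Adding positive multiples of the $u^{(k)}$ and rescaling turns $z$ into a profile in the kernel of $M$. That profile is an equalizer, so $z_U=0$. By Farkas' lemma, there is a vector $w$ with $M^\top w\ge\mathbf 1_U$. Thus
$$\sum_{t<T}\sum_{i\in U}x_i^t\le\langle M^\top w,Z^T\rangle=\langle w,p^T\rangle\le CL.\tag{10}$$

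**Splitting the trajectory.** Let $P$ be the orthogonal projection onto $\{z:z_U=0,\ (Mz)_B=0\}$, and let $Q$ be the complementary projection. The seminorms $\|Qz\|$ and $\|z_U\|+\|(Mz)_B\|$ have the same kernel, so they are equivalent. By (8) and (10),
$$\|QZ^t\|\le CL\qquad(t\le T).\tag{11}$$

Put $q^t=MPZ^t=p^t-MQZ^t$. This vector vanishes on $B$. By (8) and (11), $q_i^t\le CL$ for all $i$ and $t\le T$, and $\|q^T\|\le CL$. Skew-symmetry, summation by parts and (10) give
$$\sum_{t<T}\langle Px^t,p^t\rangle=-\sum_{t<T}\langle q^{t+1}-q^t,Z^t\rangle=\sum_{s<T}\langle q^{s+1}-q^T,x^s\rangle\le CL^2.\tag{12}$$

For the other component, $(Qx^t)_U=x_U^t\ge0$. So (8) gives a constant $C_1>0$ with
$$\langle Qx^t,p^t\rangle\le C_1G_t\|Qx^t\|.\tag{13}$$
Let $\rho=1/(8C_1)$, and call $t$ *fast* if $\|Qx^t\|\ge4\rho$. Suppose a $\rho$-block contains a fast round $t<T$, and let $[a,b)$ be its part before $T$. Every $s\in[a,b)$ has $\|Qx^s-Qx^t\|\le2\rho$. Therefore
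$$2\rho(b-a)\le\|QZ^b-QZ^a\|\le CL.$$
By (6), at most $CL$ blocks meet $[0,T]$. So there are at most $CL^2$ fast rounds before $T$.

The right side of (13) is at most $CL$ in a fast round and at most $G_t/2$ in any other round. Combining this with (9) and (12),
$$\sum_{t<T}G_t\le CL^2+CL^3+\frac12\sum_{t<T}G_t.$$
Hence $(T-1)G_1\le CL^3$. □

## B PROOF OF PROPOSITION 3.7

The strategies $x=(\frac12,\frac12,0)$ and $y=(0,0,1)$ show that the value is zero. It follows that this $x$ is the only optimal row strategy, and that the optimal column strategies are those with $y_1=y_2$ and $y_3\ge\frac12$.

Write $x\propto(e^a,e^{-a},e^r)$ and $y\propto(e^b,e^{-b},e^w)$. One round of MWU is
$$a'=a+\eta(y_1-y_2),\quad r'=r+\eta(2-4y_3),\quad b'=b-\eta(x_1-x_2),\quad w'=w+4\eta x_3.$$
Assume for contradiction that $x_3^t\to0$. Then (5) gives
$$G_t=|a_t|+\max(|b_t|,w_t)-w_t/2+O(1).\tag{14}$$
We will show that the time average of $y_3$ tends to zero. This contradicts Theorem 3.6.

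**Step 1: $G_t\to\infty$.** Suppose $G_t$ is bounded. By Theorem 3.2 the trajectory is Cauchy, and by Theorem 3.6 its limit is an equilibrium. Thus $a_t\to0$ and $y_1^t-y_2^t\to0$. By (14), the increasing sequence $w_t$ has a finite limit, so $b_t\to0$.

We can write
$$a_{t+1}=a_t+\eta\beta_tb_t,\qquad b_{t+1}=b_t-\eta\alpha_ta_t,$$
with $\alpha_t,\beta_t>0$, $\alpha_t\to1$ and $\beta_t\to\beta>0$. These linear maps are invertible and $(a_0,b_0)\ne0$, so $(a_t,b_t)$ is never zero. The limiting map multiplies $a^2+\beta b^2$ by $1+\eta^2\beta$. This positive quantity therefore eventually increases, contradicting $(a_t,b_t)\to0$.

**Step 2: $w_t=o(G_t)$.** This is clear if $w_t$ is bounded. Otherwise $y_1y_2=e^{-2w}y_3^2\to0$, so the trajectory approaches the compact set $\Omega=\{x_3=0,\ y_1y_2=0\}$. Define the continuous function
$$f(x,y)=\eta(2-4y_3)-\ln\sum_ix_ie^{\eta(Ay)_i},$$
so that $x_3^{t+1}=x_3^te^{f(x^t,y^t)}$.

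At a point of $\Omega$ with $\Delta=0$, the strategy $y$ is pure. Indeed, if $x_1\ne x_2$, the three columns have distinct payoffs. If $x_1=x_2$, the row player's indifference forces $y_1=y_2$, so both are zero. At such a point $|2-4y_3|=2$ and $|x^\top Ay|\le1$, so
$$|f|=\eta\,|2-4y_3-x^\top Ay|\ge\eta.$$
By compactness, there is $\sigma>0$ such that every sufficiently late round has $\Delta\ge\sigma$ or $|f|\ge\eta/2$.

At most $G_t/\sigma$ rounds before $t$ are of the first kind. Since $x_3^s\to0$, they contribute $o(G_t)$ to $\sum_{s<t}x_3^s$.

Choose $\rho$ so that $f$ varies by at most $\eta/4$ within any $\rho$-block. In a block containing a round of the second kind, $f$ has constant sign and $|f|\ge\eta/4$. The sum of $x_3^s$ over that block is then at most $(1-e^{-\eta/4})^{-1}$ times its largest term. This bound tends to zero with the index of the block. By (6), these blocks also contribute $o(G_t)$. Hence $w_t=w_0+4\eta\sum_{s<t}x_3^s=o(G_t)$.

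**Step 3: the average of $y_3$ tends to zero.** Fix $0<\theta<1/8$, and call $t$ *central* if $|b_t|\le\theta G_t$. Along non-central rounds, $y_3^t\le e^{w_t-\theta G_t}\to0$.

Let $s$ be a late central round and put $n=\lfloor G_s/(2\eta)\rfloor$. By (14) and Step 2, $|a_s|\ge3G_s/4$. Throughout the window $[s,s+n)$, the sign of $a_t$ is therefore constant and $|a_t|\ge G_s/4$. Since $x_1-x_2=(1-x_3)\tanh a$, the sequence $b_t$ moves in one direction by at least $\eta/2$ per round in this window.

All payoffs are at most 2, so $\Delta\le4\eta$. It follows that $n\le2s$, and that $G_t\le3G_s$ in the window. Its central rounds have $|b_t|\le3\theta G_s$, so their number is at most $12\theta G_s/\eta+1\le25\theta n$ for large $s$.

Cover the late central rounds greedily by disjoint windows of this form. Those starting before $T$ lie in $[0,3T]$. Thus the central rounds have upper density at most $75\theta$, and
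$$\limsup_{T\to\infty}\frac1T\sum_{t<T}y_3^t\le75\theta.$$
Letting $\theta\to0$ gives the contradiction. □

## C PROOF OF THEOREM 4.1

Let $H(p)=\max_{x\in\mathcal X}\{\langle p,x\rangle-h(x)\}$. This convex function is differentiable, and its gradient is the maximizer $x(p)$. We replace the K-L divergence by the Fenchel coupling [14],
$$F(u,p)=h(u)+H(p)-\langle u,p\rangle\ge0,$$
and put $G_t=H(p^t)-H(p^0)$. Skew-symmetry gives $G_{t+1}-G_t=F(x^t,p^{t+1})\ge0$ and
$$F(u,p^b)-F(u,p^a)=G_b-G_a+\sum_{s=a}^{b-1}\langle x^s,g(u)\rangle.\tag{15}$$

We use two facts, both uniform in $u$ and $p$. Write $x=x(p)$.

**(F1)** *If $F(u,p)\to0$, then $\|x-u\|\to0$.* Comparing the objective at $x$ and at $(x+u)/2$ gives $F(u,p)\ge h(u)+h(x)-2h((u+x)/2)$. The claim follows from strict convexity and compactness.

**(F2)** *If $x\ge(1-\mu)u$ coordinatewise and $\mu\to0$, then $F(u,p)\to0$.* Write $x=(1-\mu)u+\mu w$ with $w\in\mathcal X$. Optimality of $x$ gives
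$$F(u,p)=h(u)-h(x)+\frac{\mu}{1-\mu}\langle p,w-x\rangle\le h(u)-h(x)+\frac{\mu}{1-\mu}(h(w)-h(x)).$$
The right side tends to zero by uniform continuity of $h$.

**Movement costs energy.** We claim that for each $\rho>0$ there is $c>0$ such that $\|x^b-x^a\|\ge\rho$ implies $G_b-G_a\ge c$. Otherwise, take a sequence of counterexamples with $G_b-G_a\to0$ and $x^a\to u$.

Let $I=\{i:g_i(u)>0\}$. Every player has a strategy outside $I$ in the support of $u$. Choose $\gamma>0$ and a closed ball around $u$, of radius less than $\rho/2$, on which
$$g_i\ge2\gamma\ \ (i\in I),\qquad g_j\le\gamma\ \ (j\notin I),\qquad x\ge u/2.$$
Replace $b$ by the first exit from this ball, and write $\mu_s=\sum_{i\in I}x_i^s$.

First, $\mu_{b-1}\to0$. If not, then along a subsequence $x^{b-1}\to\xi$ with $\xi_i>0$ for some $i\in I$. By (F1), also $x^b\to\xi$. The same player has a strategy $j\notin I$ with $\xi_j>0$. In both rounds, optimality gives $p_i-p_j=h_i'(x_i)-h_j'(x_j)$. So the change in $p_i-p_j$ between them tends to zero. But this change is $g_i(x^{b-1})-g_j(x^{b-1})\ge\gamma$, a contradiction.

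Next we bound $\sum_s\mu_s$. Define $\tilde H$ and $\tilde x(p)$ by maximizing over the face $x_I=0$, and let $\phi=H-\tilde H\ge0$. For $j\notin I$ we have $\tilde x_j(p)\ge x_j(p)$. Otherwise the same player has $l\notin I$ with $\tilde x_l>x_l$. Optimality then gives, with one-sided derivatives at endpoints,
$$h_l'(\tilde x_l)-h_j'(\tilde x_j)\le p_l-p_j\le h_l'(x_l)-h_j'(x_j),$$
which contradicts strict convexity. Thus $\phi$ is nonincreasing in each coordinate outside $I$.

Adding a vector of zero oscillation does not change $\phi$. So for $a\le s<b$ we have $\phi(p^{s+1})=\phi(p^s+v)$, where $v=g(x^s)-\gamma\mathbf 1$ is at least $\gamma$ on $I$ and nonpositive elsewhere. Adding the part of $v$ on $I$ leaves $\tilde H$ unchanged and, by convexity, raises $H$ by at least $\gamma\mu_s$. Adding the rest does not decrease $\phi$. Therefore
$$\gamma\sum_{s=a}^{b-2}\mu_s\le\phi(p^{b-1}).$$

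Let $u'$ be $x^{b-1}$ with the coordinates in $I$ set to zero and each player's strategy renormalized. Then $x^{b-1}\ge(1-\mu_{b-1})u'$, so $\phi(p^{b-1})\le F(u',p^{b-1})\to0$ by (F2). Hence $\sum_{s=a}^{b-1}\mu_s\to0$. Also $F(u,p^a)\to0$ by (F2). Now (15) gives $F(u,p^b)\to0$, and (F1) gives $x^b\to u$. This contradicts the choice of $b$ and proves the claim.

**Counting rounds.** For an equalizer $u$, (15) and (F1) give $F(u,p^t)\ge F(u,p^0)>0$. By (F2), $u$ is not a limit point of the trajectory. So $\operatorname{osc}(Jx^t)$ is bounded below by a positive constant.

Taking $u$ in (15) to be an equilibrium of $-J$ gives
$$G_t\le F(u,p^t)\le\max h-\min h+N\operatorname{osc}(p^t).$$
Choose $\rho$ as in the proof of Theorem 3.3. By the claim, the rounds with $\operatorname{osc}(p^t)\le L$ lie in the first $O(1+L)$ blocks. In each block, the score difference between two strategies of one player increases at a rate bounded below. Each block therefore contains $O(1+L)$ such rounds. This proves the count.

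**Consequences.** At a fully mixed iterate, $p_i^t-p_j^t=h_i'(x_i^t)-h_j'(x_j^t)$ for distinct strategies of one player. So $\operatorname{osc}(p^t)$ is bounded over the rounds with $\min_ix_i^t\ge\delta$, for each $\delta>0$. If the $h_i'$ are bounded, it is bounded over all fully mixed rounds. This proves (a) and (b).

For (c), let $x^*$ be a fully mixed equilibrium and $m=\min_ix_i^*$. For $s\le t$,
$$m\operatorname{osc}(p^s)-(\max h-\min h)\le F(x^*,p^s)\le F(x^*,p^0)+G_t.$$
The count then gives $t=O((1+G_t)^2)$. Finally, $G_t\le\max_{x\in\mathcal X}\langle x,JZ^t\rangle=R_t$. □
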